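\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{sigDelta in Closed Form: A Short Proof via Separation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

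\begin{abstract}
We give a short proof of the theorem behind \emph{sigDelta}, the algorithm introduced by Muca Cirone and Salvi \cite{parallelflow} to parallelize linear transformers with low-rank updates. The theorem identifies the coefficients of a chunk with the diagonal of a two-parameter finite difference scheme, and was originally proved by two nested inductions. Our starting point is that the scheme \emph{separates}: its entry $(m,k)$ is the flow at time $m$ applied to the input at time $k$. The rules of the scheme and the equation for its diagonal can then be read off a single identity, namely the state update multiplied by an input. This identity also gives the tensor inversion formula of \cite{parallelflow}, and shows that ordinary forward substitution computes the same grid in half as many parallel rounds.
\end{abstract}

\section{Introduction}

\subsection{Linear transformers with low-rank updates}

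A linear transformer stores its context in a matrix-valued state, updated once per token. In DeltaNet \cite{schlag} the update corrects the value stored under the current key:
\begin{equation*}
\bS_{t+1} = \bS_t + \beta_t(\bv_t - \bS_t\bk_t)\bk_t^\top. \tag{DeltaNet}
\end{equation*}
The \emph{low-rank delta rule} of \cite{parallelflow} allows corrections of rank $R$. Given $\bS_0\in\R^{d\times d}$ and inputs $\bA_k,\tA_k,\bB_k\in\R^{d\times R}$, it reads
\begin{equation}\label{eq:state}
\bS_{k+1} = \bS_k + (\bS_k\bA_k + \tA_k)\bB_k^\top, \qquad 0\le k<L.
\end{equation}
Throughout, $L,R,d\ge 1$ and all these matrices are arbitrary. We write $k$ for the grid point $t_k$ of \cite{parallelflow}, so the final state, called $\bS_1$ there, is $\bS_L$ here.

\subsection{Tensor inversion vs antidiagonal updates}

Chunkwise algorithms reach $\bS_L$ without forming the intermediate states. They work with the $d\times R$ coefficients defined recursively by
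\begin{equation}\label{eq:WU}
\bW_k = \bA_k + \sum_{m<k}\bW_m\bB_m^\top\bA_k,
\qquad
\bU_k = \tA_k + \sum_{m<k}\bU_m\bB_m^\top\bA_k .
\end{equation}
For DeltaNet this approach is due to Yang et al.\ \cite{yang}, who build on the WY and UT representations of Householder products \cite{bischof,joffrain}.

Two methods for computing \eqref{eq:WU} are given in \cite{parallelflow}. The first, \textbf{tensorInv} \cite[Theorem 3.3]{parallelflow}, extends the triangular inversion of \cite{yang} to rank $R$. The second, \textbf{sigDelta} \cite[Theorem 3.5]{parallelflow}, fills a grid one antidiagonal at a time, in the manner of solvers for the signature kernel \cite{sigkernel}. It is the new algorithm of that paper and the source of its factor $L$ gain in complexity, so we take its correctness as the main theorem. We prove both results.

The only earlier proof of the main theorem that we know is the original one. It establishes the formula $\bW(m,k)=\bA_k+\sum_{j<m}\bW(j,j)\bB_j^\top\bA_k$ for the grid, by an induction on $m$ inside an induction on $k$, expanding and cancelling three such sums in the inductive step.

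\subsection{Contributions}

We construct the grid directly from the state, which leaves no sums to cancel. Table~\ref{tab:comparison} compares the two arguments.

\begin{itemize}
\item \textbf{A proof by substitution} (Theorem~\ref{theo:sig}): The sigDelta grid is the product $\bP_m\bA_k$, where $\bP$ is the discrete flow. Its diagonal rule is one instance of identity \eqref{eq:step} below, its interior rule is the difference of two instances, and \eqref{eq:WU} is their telescoping sum. No outside result is used.
\item \textbf{Both algorithms from one identity} (Theorem~\ref{theo:tensor}, Proposition~\ref{prop:cost}): The same identity yields the tensorInv formula and the complexity bounds of sigDelta, and identifies the grid with the intermediate values of forward substitution.
\end{itemize}

The \emph{diagonal} of our construction is well known. It consists of the pseudo-values of \cite[Section 3.1]{yang}, and the product of the flow and the input at \emph{equal} times appears in the continuous-time argument of \cite[Appendix A.2]{parallelflow}. Our step is to let the two times differ. The resulting closed form could also be deduced from the original induction hypothesis and the WY representation; the simplification comes from taking it as the starting point.

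Our proof of Theorem~\ref{theo:tensor} is the block version of a known rank-one argument, which solves a triangular system for the pseudo-values \cite{yang,su}. See also \cite[Appendix E.2]{zhang} for the use of a single solve, and \cite[Lemma A.1]{qian} for a derivation of the WY form by successive differences. It bypasses the iterated integrals of \cite{parallelflow}, but we claim no novelty for it. Forward substitution by columns is classical \cite[Section 3.1]{golub}, and is studied for delta-rule models in \cite{sobczyk}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & \textbf{Proof in \cite{parallelflow}} & \textbf{This paper}\\
\midrule
Entry $(m,k)$ & sum over the unknown diagonal & $\bP_m\bA_k$\\
Method & two nested inductions & substitution\\
Interior rule & three sums expanded and cancelled & one subtraction\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{theo:sig}. Substitution suffices because an explicit recursion has only one solution.}
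\label{tab:comparison}
\end{table}

\section{Readouts: one identity for both algorithms}

Consider the state at time $m$, read with the input of time $k$:
\begin{equation*}
\bY(m,k) := \bS_m\bA_k + \tA_k \in\R^{d\times R}, \qquad 0\le m\le k<L.
\end{equation*}
This is the value that token $k$ would write if it arrived at time $m$. The values actually written lie on the diagonal, since \eqref{eq:state} says that
\begin{equation}\label{eq:increment}
\bS_{m+1}-\bS_m = \bY(m,m)\bB_m^\top .
\end{equation}

\begin{proposition}[Readout]\label{prop:readout}
For $0\le m<k<L$,
\begin{equation}\label{eq:step}
\bY(m+1,k)-\bY(m,k) = \bY(m,m)\bB_m^\top\bA_k ,
\end{equation}
and for $0\le k<L$,
\begin{equation}\label{eq:sum}
\bY(k,k) = \bY(0,k) + \sum_{m<k}\bY(m,m)\bB_m^\top\bA_k .
\end{equation}
\end{proposition}

\begin{proof}
Multiply \eqref{eq:increment} on the right by $\bA_k$ to get \eqref{eq:step}. Sum over $m<k$ to get \eqref{eq:sum}.
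\end{proof}

When $\bS_0=\Id$ and every $\tA_k$ vanishes, the state $\bS_m$ is the discrete \emph{flow}
\begin{equation*}
\bP_m := (\Id+\bA_0\bB_0^\top)\cdots(\Id+\bA_{m-1}\bB_{m-1}^\top),\qquad \bP_0=\Id,
\end{equation*}
and the readout is $\bY(m,k)=\bP_m\bA_k$.

\section{Parallel Algorithms}

\subsection{The low-rank delta rule in tensor form}

For a sequence $\bX_0,\dots,\bX_{L-1}\in\R^{d\times R}$, let $\bX\in\R^{LR\times d}$ be the matrix with block rows $\bX_0^\top,\dots,\bX_{L-1}^\top$. These matrices are the tensors of \cite{parallelflow} with the time and rank indices merged, so contraction becomes the matrix product. Let $\bM\in\R^{LR\times LR}$ be the mask whose $R\times R$ block $(k,m)$ is all ones if $m<k$ and zero otherwise, and write $\odot$ for the entrywise product.

\begin{theorem}[tensorInv]\label{theo:tensor}
Let $\bN=\bM\odot\bA\bB^\top$. The coefficients \eqref{eq:WU} satisfy $\bW=\bA+\bN\bW$ and $\bU=\tA+\bN\bU$. The matrix $\Id-\bN$ is invertible, so that
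\begin{equation*}
\bW=(\Id-\bN)^{-1}\bA,\qquad \bU=(\Id-\bN)^{-1}\tA,
\end{equation*}
and the final state of \eqref{eq:state} is
\begin{equation}\label{eq:final}
\bS_L=\bS_0+(\bU+\bW\bS_0^\top)^\top\bB .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:tensor}, consists of writing \eqref{eq:sum} in matrix form.

\subsection{The signature kernel scheme in closed form}

The sigDelta grid $\bW(m,k)$, $0\le m\le k<L$, is defined by a boundary rule, a diagonal rule and, for $m<k$, an interior rule:
\begin{align}
\bW(0,k) &= \bA_k, \label{eq:boundary}\\
\bW(k+1,k+1) &= \bW(k,k+1)+\bW(k,k)\bB_k^\top\bA_{k+1}, \label{eq:diagonal}\\
\bW(m+1,k+1) &= \bW(m,k+1)+\bW(m+1,k)-\bW(m,k) \notag\\
&\qquad +\bW(m,m)\bB_m^\top(\bA_{k+1}-\bA_k). \label{eq:interior}
\end{align}
Each entry is assigned once, in terms of entries with a smaller sum of indices. Hence exactly one array obeys the three rules.

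\begin{theorem}[sigDelta]\label{theo:sig}
The diagonal of the grid solves \eqref{eq:WU}, that is, $\bW(k,k)=\bW_k$ for all $0\le k<L$. Moreover, the whole grid is given by
\begin{equation*}
\bW(m,k)=\bP_m\bA_k .
\end{equation*}
If the boundary values in \eqref{eq:boundary} are replaced by $\tA_k$, the diagonal is $\bU_k$.
\end{theorem}

The first assertion is \cite[Theorem 3.5]{parallelflow}, and the last covers the second grid that the algorithm needs. The proof, in Appendix~\ref{app:sig}, uses only Proposition~\ref{prop:readout}.

\begin{remark}
Continuous time shows why the variables separate. For $C^1$ paths $\bA,\bB$ and $\dot{\bP}_s=\bP_s\bA_s\bB_s^\top$, the function $\bW(s,t)=\bP_s\bA_t$ satisfies
\[
\partial_s\partial_t\bW(s,t)=\bW(s,s)\bB_s^\top\dot{\bA}_t ,
\]
which is the analogue of \eqref{eq:interior}. The signature kernel of two $C^1$ paths $x,y$ satisfies $\partial_s\partial_tK(s,t)=K(s,t)\langle\dot x_s,\dot y_t\rangle$ \cite{sigkernel}. In the first equation the unknown on the right is evaluated at $(s,s)$ rather than $(s,t)$, so one can integrate in $t$ at once.
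\end{remark}

\subsection{An alternative computation of the grid by forward substitution}

Since the grids for $\bW$ and $\bU$ are readouts, they obey \eqref{eq:step}, which produces row $m+1$ from row $m$ alone. To compute them row by row, start from $\bX_k=\bA_k$ (respectively $\bX_k=\tA_k$) and, for $m=0,\dots,L-2$, update
\begin{equation}\label{eq:sweep}
\bX_k\leftarrow\bX_k+\bX_m(\bB_m^\top\bA_k)\qquad\text{for all $k>m$ simultaneously.}
\end{equation}
This is block forward substitution, by columns, for the matrix $\Id-\bN$.

We count parallel time as in \cite{parallelflow}: independent operations run simultaneously, and a sum of $n$ terms takes $\cO(n)$ steps.

\begin{proposition}[Complexity]\label{prop:cost}
The rules \eqref{eq:boundary}--\eqref{eq:interior} compute the grid in $2L-2$ parallel rounds, and \eqref{eq:sweep} computes the same grid in $L-1$ rounds. With either method, $\bW$, $\bU$ and $\bS_L$ are obtained in $\cO(L^2R^2d+LRd^2)$ operations, $\cO(LR+d)$ parallel time and $\cO(L^2R^2+LRd+d^2)$ memory.
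\end{proposition}

These bounds imply those stated for sigDelta in \cite[Table 1]{parallelflow}. See Appendix~\ref{app:cost} for the proof and Appendix~\ref{app:code} for pseudocode.

\section{Conclusions and Future Directions}

The sigDelta grid tabulates the flow against the inputs, and its correctness follows from the state update itself. Its factor $L$ advantage over tensorInv is the usual advantage of solving a triangular system over forming its inverse. Our results concern exact arithmetic, and leave two practical questions open:

\begin{itemize}
\item \textbf{Kernel implementation}: The obstacles reported in \cite[Section 4]{parallelflow} are the shifting of tensors and the extraction of antidiagonals. Update \eqref{eq:sweep} needs neither, but we have not measured its speed.
\item \textbf{Rounding errors}: The two methods agree exactly, but may behave differently in low precision.
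\end{itemize}

\appendix

\section{Theoretical Proofs}

\subsection{The signature kernel scheme}
\label{app:sig}

\begin{proof}[Proof of Theorem~\ref{theo:sig}]
Every readout $\bY$ obeys the diagonal and interior rules: \eqref{eq:diagonal} is \eqref{eq:step} at $(k,k+1)$, and \eqref{eq:interior} is \eqref{eq:step} at $(m,k+1)$ minus \eqref{eq:step} at $(m,k)$.

The readout $\bY(m,k)=\bP_m\bA_k$ also has $\bY(0,k)=\bA_k$, so it is the grid. By \eqref{eq:sum} its diagonal obeys the recursion \eqref{eq:WU} that defines $\bW_k$.

For $\bU_k$, use instead the readout with $\bS_0=0$, which has $\bY(0,k)=\tA_k$.
\end{proof}

\subsection{The tensor form}
\label{app:tensor}

\begin{proof}[Proof of Theorem~\ref{theo:tensor}]
Block $(k,m)$ of $\bN$ is $\bA_k^\top\bB_m$ if $m<k$ and zero otherwise. Thus $\Id-\bN$ is triangular with unit diagonal, hence invertible. Put $\bX_k=\bY(k,k)$. Transposed and stacked, \eqref{eq:WU} and \eqref{eq:sum} read
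\[
(\Id-\bN)\bW=\bA,\qquad (\Id-\bN)\bU=\tA,\qquad (\Id-\bN)\bX=\tA+\bA\bS_0^\top .
\]
Therefore $\bX=\bU+\bW\bS_0^\top$. Summing \eqref{eq:increment} over $m<L$ gives $\bS_L-\bS_0=\bX^\top\bB$, which is \eqref{eq:final}.
\end{proof}

\subsection{Complexity}
\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Under \eqref{eq:boundary}--\eqref{eq:interior}, an entry with $m+k=i$ depends only on the two preceding antidiagonals and on an earlier diagonal entry. So one round for each $i=1,\dots,2L-2$ suffices, with $\cO(L)$ entries stored at any time.

For \eqref{eq:sweep}, let $\bY$ be the readout equal to the grid. Before round $m$ we have $\bX_k=\bY(\min(m,k),k)$ for all $k$: this holds for $m=0$, and \eqref{eq:step} carries it from $m$ to $m+1$. Hence round $m$ produces row $m+1$, and after $L-1$ rounds the $L$ stored entries form the diagonal.

In both methods, first compute and store the $R\times R$ blocks $\bB_m^\top\bA_k$. This takes $\cO(L^2R^2d)$ operations, $\cO(d)$ parallel time and $\cO(L^2R^2)$ memory. Each of the $\cO(L^2)$ grid entries then costs $\cO(R^2d)$ operations, and each of the $\cO(L)$ rounds takes $\cO(R)$ parallel time. The stored entries occupy $\cO(LRd)$ memory. Finally, evaluating \eqref{eq:final} takes $\cO(LRd^2)$ operations, $\cO(LR+d)$ parallel time and $\cO(LRd+d^2)$ memory. Adding these costs gives the result.
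\end{proof}

\section{Pseudocode}
\label{app:code}

The following PyTorch-style pseudocode transcribes \eqref{eq:sweep} and \eqref{eq:final}.

{\small
\begin{verbatim}
def chunk_sweep(A, A_tilde, B, S_0):
    # A, A_tilde, B: [L, R, d], with A[k] the transpose of A_k
    L, R, d = A.shape
    G = torch.einsum("kia,mja->kmij", A, B)   # G[k,m] = A_k^T B_m
    X = torch.cat([A, A_tilde], dim=-1)       # row 0 of both grids
    for m in range(L - 1):
        X[m+1:] += G[m+1:, m] @ X[m]          # row m+1
    W, U = X[..., :d], X[..., d:]
    return S_0 + torch.einsum("kia,kib->ab", U + W @ S_0.T, B)
\end{verbatim}
}

\end{document}
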